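\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\mathsf{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\win}[1]{\langle #1\rangle}

\title{Mirror Descent Value Iteration is Minimax Optimal\\
at Much Coarser Accuracies, with a Barrier at $\sqrt{H}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the range of accuracies over which mirror descent value iteration (MDVI), that is, value iteration with KL and entropy regularization, is minimax optimal under a generative model. \citet{kozuno} proved near-optimality for $\varepsilon\le H^{-1/2}$ with a non-stationary policy and for $\varepsilon\le H^{-1}$ with the last policy, where $H$ is the effective horizon. They asked whether the restriction comes from the analysis or from the algorithm. Without changing the update rule, we extend the two ranges to $\varepsilon\le H^{1/4}$ and $\varepsilon\le1$. When the Bellman target is a fixed average of past value estimates, we show that the last policy needs $\Ot(H^3/\varepsilon^2+H^{5/2}/\varepsilon)$ samples per state-action pair for every $\varepsilon\le H$, which is minimax optimal for $\varepsilon\le\sqrt H$. We also prove that the term $H^{5/2}/\varepsilon$ is necessary for the last greedy policy, with or without averaging.
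\end{abstract}

\section{Introduction}

A generative model returns a random next state for any queried state-action pair of a Markov decision process (MDP). With $X$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, the minimax number of queries for finding an $\varepsilon$-optimal policy is $XAH^3/\varepsilon^2$, up to logarithmic factors.

\citet{kozuno} showed that MDVI \citep{geist,vieillard} attains this rate. The algorithm is a single loop that draws fresh samples and needs no reference estimates, confidence bonuses or epochs. Their guarantee holds only for very small $\varepsilon$, and they left open whether MDVI-type algorithms really have such a limitation. We show that the range can be widened by polynomial factors in $H$, and that a real limitation appears at $\varepsilon\approx\sqrt H$.

First, we improve both of their theorems for the unchanged update rule. For the non-stationary policy, the range grows from $H^{-1/2}$ to $H^{1/4}$, and the same run yields an equally good stationary policy (Theorem~\ref{thm:ns}). For the last policy, the range grows from $H^{-1}$ to $1$ when the temperature is kept positive (Theorem~\ref{thm:last}).

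Second, we let the Bellman target be a fixed average of past value estimates. This costs $O(X\log H)$ extra memory and keeps the features listed above. The last policy then needs $\Ot(XA(H^3/\varepsilon^2+H^{5/2}/\varepsilon))$ samples at every accuracy (Theorem~\ref{thm:avg}). The minimax rate therefore sets in after $\Ot(H^2)$ samples per pair, compared with $\Ot(H^5)$ in \citet{kozuno}.

Third, this bound is tight. The last policy of the algorithm analyzed by \citet{kozuno} needs $\Omega(XAH^{5/2}/\varepsilon)$ samples however its parameters are chosen. Up to a logarithm, the same is true with averaged targets (Theorem~\ref{thm:lb}).

\section{Related work}

\paragraph{Learning with a generative model}
The lower bound $\Omega(XAH^3/\varepsilon^2)$ is due to \citet{azar} and \citet{sidford}. Model-based methods match it \citep{azar,agarwal}, and do so for all $\varepsilon\le H$ \citep{libreak}. Model-free methods based on variance reduction match it as well \citep{sidford,jin,chen}. Like these works, we use the total variance technique of \citet{azar}.

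\paragraph{Range of valid $\varepsilon$}
Table~\ref{tab} lists the model-free results. To our knowledge, the ranges of \citet{kozuno} were the best known for MDVI. The method of \citet{jin} uses $\Ot(XA(H^3/\varepsilon^2+H^2))$ samples and $O(XA)$ memory. Theorem~\ref{thm:avg} matches this sample bound for $\varepsilon\le\sqrt H$ and improves it for larger $\varepsilon$, while storing a single state-action table. \citet{chen} recently reached the full range with $O(\log H)$ such tables, by combining epochs, dyadic reference estimates, bonuses and truncated updates. For $\varepsilon\gg\sqrt H$ their sample bound is better than ours. Theorem~\ref{thm:lb} shows that this gap is a separation between the algorithms and cannot be closed by a better analysis.

\begin{table}[h]
\centering
\begin{tabular}{llcl}
\toprule
Result & Policy & Variance reduction & Largest $\varepsilon$\\
\midrule
\citet{sidford} & stationary & yes & $1$\\
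\citet{jin} & stationary & yes & $H^{1/2}$\\
\citet{chen} & stationary & yes & $H$\\
\midrule
MDVI, \citet{kozuno} & non-stationary & no & $H^{-1/2}$\\
MDVI, Theorem~\ref{thm:ns} & non-stationary or stationary & no & $H^{1/4}$\\
MDVI, \citet{kozuno} & last & no & $H^{-1}$\\
MDVI, Theorem~\ref{thm:last} & last & no & $1$\\
Averaged MDVI, Theorems~\ref{thm:avg}, \ref{thm:lb} & last & no & $H^{1/2}$ (tight)\\
\bottomrule
\end{tabular}
\caption{Accuracies up to which model-free algorithms are proved to use $\Ot(XAH^3/\varepsilon^2)$ samples.}
\label{tab}
\end{table}

\paragraph{Regularization and averaging in MDPs}
\citet{vieillard} showed that KL regularization averages the errors of value iteration. \citet{kitamura} carried the analysis of MDVI over to linear MDPs, and \citet{jia} combine a related mirror descent scheme with variance reduction. Non-stationary policies in approximate value iteration go back to \citet{scherrer}. Averaged targets are common in deep RL \citep{lillicrap,anschel}, and the fact that averaging makes successive iterates close is familiar from Krasnosel'skii--Mann iterations \citep{cominetti}. Dyadic time scales also appear in \citet{chen}, where each scale has its own estimator. Here they enter only through the weights of the target.

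\section{Preliminaries}

The MDP has transition matrix $P$, discount factor $\gamma\in[1/2,1)$ and known rewards $r\in[1,3]$. This is the reward range $[-1,1]$ of \citet{kozuno} shifted by $2$. A constant shift changes neither the suboptimality of a policy nor the policies $\pi_k$ computed below, since it adds a state-independent constant to each iterate.

Functions of the state are also viewed as functions of the state-action pair. Inequalities, squares and square roots are pointwise. We write $(\pi q)(x)=\sum_a\pi(a|x)q(x,a)$. The optimal value functions are $v^*$ and $q^*$, and $\Delta=v^*-q^*\ge0$. A policy $\pi$ is $\varepsilon$-optimal if $\nrm{v^*-v^\pi}\le\varepsilon$.

An \emph{occupancy measure} is a functional $\mu(f)=\bE\sum_{j\ge0}\gamma^jf(x_j,a_j)$, where the trajectory starts at a state $x$ and follows a policy $\pi$ that may be randomized and history-dependent. For every state function $u$,
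\begin{equation}\label{eq:occ}
\mu(1)=H,\qquad \mu(u-\gamma Pu)=u(x),\qquad \mu(\Delta)=v^*(x)-v^\pi(x).
\end{equation}
Finally, let $\Var(u)=\gamma^2\big(Pu^2-(Pu)^2\big)$ and $V^*=\Var(v^*)$.

\section{Mirror Descent Value Iteration and Main Results}

Given $q_k$, MDVI chooses $\pi_k(\cdot|x)$ to maximize
\[
\sum_a p(a)\Big(q_k(x,a)-\tau\log\frac{p(a)}{\pi_{k-1}(a|x)}-\kappa\log p(a)\Big)
\]
over distributions $p$, and lets $v_k(x)$ be the maximum. Put $\alpha=\tau/(\tau+\kappa)$ and $\beta=1/(\tau+\kappa)$. Up to state-independent constants, the update is then the plain version of Algorithm~\ref{alg} \citep[Appendix~B]{kozuno}. When $\beta=\infty$, we have $w_k=\max_as_k(\cdot,a)$ and $\pi_k$ is greedy, with a fixed rule for ties. The plain version with $\beta=\infty$ is exactly Algorithm~1 of \citet{kozuno}.

For the averaged version, let $n=\lceil\log_2H\rceil$, let $\theta_m=2^{-m-1}$ for $0\le m<n$, and let $\theta_n=2^{-n}$. These weights sum to one.

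\begin{algorithm}[h]
All iterates are zero for $k\le0$\;
\For{$k=1,\dots,K$}{
Draw $M$ fresh next states for each $(x,a)$, and let $\widehat P_k$ denote the average over them\;
Let $q_k=r+\gamma\widehat P_k\tilde v_{k-1}$, \ $s_k=q_k+\alpha s_{k-1}$, \ and $\pi_k(a|x)\propto\exp(\beta s_k(x,a))$\;
Let $w_k(x)=\beta^{-1}\log\big(A^{-1}\sum_a\exp(\beta s_k(x,a))\big)$ \ and $v_k=w_k-\alpha w_{k-1}$\;
\emph{Plain:} let $\tilde v_k=v_k$\;
\emph{Averaged:} let $\bar v^m_k=(1-2^{-m})\bar v^m_{k-1}+2^{-m}v_k$ for $0\le m\le n$, \ and $\tilde v_k=\sum_m\theta_m\bar v_k^m$\;
}
\caption{MDVI$(\alpha,\beta,K,M)$}\label{alg}
\end{algorithm}

\paragraph{Why a Positive Temperature?}
The error of $v_k$ is a sum of about $H$ noise terms along a trajectory. The trajectory depends on the same noise, so cancellation is not automatic. Boltzmann policies react to recent noise only gradually, and this lets us recover part of the cancellation.

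\paragraph{Why Averaged Targets?}
Fast oscillations of $v_k$ in $k$ add variance to later updates, and plain MDVI can pass them from state to state undamped. With weights $\theta_m\approx2^{-m}$, an oscillation of period $h$ is smoothed out within $\Ot(h)$ backups, for every $h$ at once. The mean age of the target is still only $O(\log H)$.

\paragraph{Main Theoretical Results}
Let $\iota=\log(8KMXA/\delta)$ and $T=\lceil50\iota^2/(1-\alpha)\rceil$, where $\delta\in(0,1)$. In Theorems~\ref{thm:ns}--\ref{thm:avg}, $c$ is a sufficiently large absolute constant. The algorithm uses $XAKM$ samples. Since $\iota$ is logarithmic in $K$ and $M$, the conditions below can be met within the stated sample bounds.

Let $\pi'_k$ be the non-stationary policy that plays $\pi_{k-j}$ at time step $j$, where $\pi_i$ for $i\le0$ is the policy given by $s_0=0$. For Theorem~\ref{thm:ns} we also define a stationary policy by the rule of \citet[Section~3.2]{chen}, which needs $O(X)$ extra memory:
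\[
\hat\pi(x)=\pi_{j(x)}(x),\qquad j(x)\in\operatorname*{arg\,max}_{K-T<j\le K}\big(w_j(x)-7H^2\gamma^{\,j-K+T}\big).
\]

\begin{theorem}\label{thm:ns}
Let $\varepsilon\in(0,H^{1/4}]$. Run plain MDVI with
\[
\alpha=\gamma,\quad\beta=\infty,\quad K\ge\iota^cH,\quad M\ge\iota^cH^2/\varepsilon^2 .
\]
With probability at least $1-\delta$, both $\pi_K'$ and $\hat\pi$ are $\varepsilon$-optimal. Hence $\Ot(XAH^3/\varepsilon^2)$ samples suffice.
\end{theorem}

\begin{theorem}\label{thm:last}
Let $\varepsilon\in(0,1]$. Run plain MDVI with
\[
\alpha=1-H^{-3/2},\quad\beta=\sqrt M/H^{5/4},\quad K\ge\iota^cH^{3/2},\quad M\ge\iota^cH^{3/2}/\varepsilon^2 .
\]
With probability at least $1-\delta$, $\pi_K$ is $\varepsilon$-optimal. Hence $\Ot(XAH^3/\varepsilon^2)$ samples suffice.
\end{theorem}

\begin{theorem}\label{thm:avg}
Let $\varepsilon\in(0,H]$. Run averaged MDVI with
\[
\alpha=1-2^{-n},\quad\beta=\infty,\quad K\ge\iota^cH,\quad M\ge\iota^c\big(H^2/\varepsilon^2+H^{3/2}/\varepsilon\big).
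\]
With probability at least $1-\delta$, $\pi_k$ is $\varepsilon$-optimal for all $k\in[K/2,K]$. Hence $\Ot\big(XA(H^3/\varepsilon^2+H^{5/2}/\varepsilon)\big)$ samples suffice.
\end{theorem}

The first term of this bound is necessary for every algorithm. The next theorem shows that the second is necessary for MDVI. Let $\Lambda=1$ for the plain version and $\Lambda=1+n/2$ for the averaged version.

\begin{theorem}\label{thm:lb}
There are absolute constants $c_0,H_0>0$ such that the following holds for both versions with $\beta=\infty$. Let $H\ge H_0$, $\varepsilon\in[1,H/8]$, $\alpha\in[0,1]$, and
\[
KM\le c_0H^{5/2}/(\Lambda\varepsilon).
\]
Then there are an MDP with two actions and at most $H^4$ states, and an index $k\in[K/2,K]$, such that $\pi_k$ fails to be $\varepsilon$-optimal with probability at least $1/2$. For the plain version, one can take $k=K$.
\end{theorem}

\section{Proofs of the Main Results}

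\paragraph{Notation.}
Until Section~\ref{sec:lb}, the parameters are those of one of Theorems~\ref{thm:ns}--\ref{thm:avg}. The letter $C$ denotes absolute constants that do not depend on $c$, and $f\lesssim f'$ means $f\le\iota^Cf'$. Let
\[
L=\frac1{1-\alpha},\qquad A_k=\sum_{j=0}^{k-1}\alpha^j,\qquad \omega=\sqrt{\frac{H^3}{LM}},\qquad b=\frac{\log A}{\beta L}.
\]
Thus $\omega$ is the minimax error for $LM$ samples per pair. In all three theorems, $H\le L\le K$, $b\le1$ and $b\lesssim\omega/H$. Define
\begin{gather*}
\xi_k=\gamma(\widehat P_k-P)\tilde v_{k-1},\qquad V_k=\Var(\tilde v_{k-1}),\qquad E_k=\sum_{j\le k}\alpha^{k-j}\xi_j,\\
d_k=v_k-v^*,\qquad z_k=w_k/L-v^*,\qquad G_k=w_k-s_k+Lb,
\end{gather*}
with $\xi_k=V_k=0$ for $k\le0$. Note that $d_k=L(z_k-\alpha z_{k-1})$.

We describe the target by a random \emph{delay} $J$. In the plain version, $J=1$. In the averaged version, draw a \emph{level} $m$ with probability $\theta_m$, and then draw $J$ from the geometric law on $\{1,2,\dots\}$ with mean $2^m$. In both cases $\bE J=\Lambda\le\iota$ and $\tilde v_{k-1}=\bE v_{k-J}$. For any sequence $u$, we write $\tilde u_{k-1}=\bE u_{k-J}$. The \emph{clock} started at $k$ is $t_0=k$, $t_{j+1}=t_j-J_j$, with independent delays $J_j$. The symbol $\bE$ averages over clocks and trajectories, with the samples of the algorithm held fixed. The symbol $\E$ averages over those samples.

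Three lemmas are shared by all upper bounds, and they are proved in Appendix~\ref{app:common}. For the plain greedy algorithm, the bounds on $v_k$ in (i) and the formula for $s_k$ in (ii) appear in \citet{kozuno}.

\begin{lemma}\label{lem:basic}
(i) For $k\ge0$, we have $G_k\ge0$, $\pi_kG_k\le Lb$, $0\le v_k\le3H$, and
\begin{equation}\label{eq:sand}
\pi_{k-1}q_k-b\le v_k\le\pi_kq_k .
\end{equation}
In particular, $\nrm{d_k}$ and $\nrm{z_k}$ are at most $3H$.

(ii) For $k\ge0$, we have $s_k=A_kr+\gamma P\tilde w_{k-1}+E_k$. With $N_k=E_k/L-\alpha^kr-b$,
\begin{equation}\label{eq:z}
z_k-\gamma P\tilde z_{k-1}=G_k/L-\Delta+N_k .
\end{equation}

(iii) For state functions $u,u'$ and $R=u'-\gamma Pu$,
\begin{equation}\label{eq:var}
\Var(u)\le\gamma Pu^2-u'^2+2u'R-R^2 .
\end{equation}
Moreover, $\mu(V^*)\le18H^2$ for every occupancy measure $\mu$.

(iv) We have $\alpha^T+\sum_{j\ge0}\gamma^j\,\mathbf P(t_0-t_j\ge T)\le\omega/(10H^2)$.
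\end{lemma}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, for all $t<k\le K$,
\[
\Big|\sum_{j=t+1}^k\alpha^{k-j}\xi_j\Big|\lesssim\Big(\frac1M\sum_{j=t+1}^k\alpha^{2(k-j)}V_j\Big)^{1/2}+\frac HM .
\]
\end{lemma}

All upper bounds are proved on this event. For $k\ge T$, define
\[
B_k=\max_{k-T\le j\le k}|N_j|+b+\frac\omega H,\qquad
e_k=\sup_\mu\Big\{\mu(B_k)-\tfrac12\mu(\Delta)\Big\},\qquad
W_k=\frac1L\sum_{j=k-2T+1}^kV_j,
\]
where the supremum is over all occupancy measures. Taking an optimal policy shows that $e_k\ge Hb+\omega$. Since $|\xi_j|\le3H$, we also have $e_k\le CH^2$.

\begin{lemma}[Error Propagation]\label{lem:prop}
Let $T\le k\le K$.
\begin{enumerate}
\item[(a)] $\nrm{z_k}\le2e_k$. For the plain version, $\nrm{v^*-v^{\pi_k'}}\le8e_k$.
\item[(b)] $\nrm{v^*-v^{\pi_k}}\le6e_k+2H\nrm{(\tilde z_{k-1}-z_k)_+}$.
\item[(c)] In the setting of Theorem~\ref{thm:ns}, $\nrm{v^*-v^{\hat\pi}}\le8e_K$.
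\item[(d)] If $k\ge2T$, then $\mu(B_k)\lesssim\omega+\sqrt{H\mu(W_k)/(LM)}$ for every occupancy measure $\mu$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:ns} (The Non-stationary Policy)}

Say that \emph{$D$ holds from $t$} if $\nrm{d_j}\le D$ for all $j\in[t,K]$. The obvious consequence is $\Var(d_j)\le D^2$. Summing the variances over iterations before bounding them gives a better estimate, which leads to the next lemma. The lemmas of this subsection concern the plain version and are proved in Appendix~\ref{app:ns}.

\begin{lemma}\label{lem:any}
If $D$ holds from $t\ge0$, then $e_k\lesssim\omega+HD/M$ for all $k\in[t+C\iota T,K]$.
\end{lemma}

To find a small $D$, we follow the trajectory of $\pi_k'$ from a state $x$. Let $p\le2T$ be the least multiple of $\lceil\sqrt H\rceil$ that is at least $T$. For $i\in\{0,1\}$, $2T\le k\le K-i$ and a sequence $f$, define
\[
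\cE^i_{k,x}(f)=\bE\sum_{j=0}^{p-1}\gamma^jf_{k+i-j}(x_j,a_j).
\]

\begin{lemma}\label{lem:played}
We have $d_k(x)\le\cE^0_{k,x}(\xi)+\omega$ and $d_{k+1}(x)\ge\cE^1_{k,x}(\xi)-9e_k$. If $M\ge H$, then
\[
\cE^i_{k,x}(V)\lesssim H^2\qquad\text{and}\qquad\cE^i_{k,x}(|\xi|)\lesssim\sqrt{H^3/M}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
Here $L=H$, $\omega=H/\sqrt M\le\iota^{-c/2}\varepsilon$, and $M\ge H^{3/2}$. The bound $D=3H$ holds from $0$. By Lemma~\ref{lem:any}, $e_k\lesssim\omega+\omega^2\lesssim\sqrt H\omega$ for $k\ge C\iota T$. By Lemma~\ref{lem:played}, some $D\lesssim\sqrt H\omega$ therefore holds from $C\iota T$. A second application of Lemma~\ref{lem:any} gives
\[
e_K\lesssim\omega+H^{3/2}\omega/M\lesssim\omega .
\]
For large $c$, parts (a) and (c) of Lemma~\ref{lem:prop} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:last} (The Last Policy)}

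Lemma~\ref{lem:played} ignores cancellation among the noise terms. The next lemma recovers it within blocks of about $\sqrt H$ steps. Its proof, in Appendix~\ref{app:last}, uses a change of measure in the manner of PAC-Bayesian martingale bounds \citep{seldin}. Let $\mathcal G$ be the set of numbers $2^j\sqrt H\le6H$ with $j\in\{0,1,\dots\}$.

\begin{lemma}\label{lem:pac}
In the setting of Theorem~\ref{thm:last}, the following holds outside a further event of probability $\delta/2$. For all $D\in\mathcal G$ and all $i,k,x$ as above, if $D$ holds from $k-2T$, then $|\cE^i_{k,x}(\xi)|\lesssim H\sqrt{D/M}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Here $L=H^{3/2}$ and $\omega=H^{3/4}/\sqrt M\le\iota^{-c/2}\varepsilon\le1$. Suppose that $D\in\mathcal G$ holds from $t$. Since $D\ge\sqrt H$, we have $H\sqrt{D/M}\le\omega D$. Also, $HD/M=\omega^2D/\sqrt H$. For $k\ge t+C\iota T$, Lemmas~\ref{lem:any}--\ref{lem:pac} therefore give
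\begin{equation}\label{eq:halve}
e_k\lesssim\omega D/\sqrt H\qquad\text{and}\qquad\nrm{d_k}\le\iota^C\omega D .
\end{equation}
For large $c$ we have $\iota^C\omega\le1/2$, so $D/2$ holds from $t+C\iota T$. The largest element of $\mathcal G$ is at least $3H$ and holds from $0$. Hence $\sqrt H$ holds from $C\iota^2T$. One more use of \eqref{eq:halve} gives $e_k\lesssim\omega$ and $\nrm{d_k}\lesssim\sqrt H\omega$ for $k\in\{K-1,K\}$. Since $z_K-z_{K-1}=(d_K-z_{K-1})/L$, Lemma~\ref{lem:prop} yields
\[
\nrm{v^*-v^{\pi_K}}\lesssim\omega+H^{3/2}\omega/L\lesssim\omega .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg} (Averaged Targets)}

Here $L=2^n\in[H,2H)$ and $b=0$, and $\omega$ is within a factor $\sqrt2$ of $H/\sqrt M$. We control only how much the value estimates can \emph{decrease}. Define the largest drop within $\ell$ iterations by
\[
g_\ell=\max\{v_{k-i}(x)-v_k(x):\ x,\ k\le K,\ 0\le i\le\ell\}.
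\]
The drop over $i$ iterations is at most $\lceil i/\ell\rceil g_\ell$. Applying this to a geometric delay with mean $2^m$ gives
\begin{equation}\label{eq:ema}
\bar v^m_k-\bar v^m_{k-1}=2^{-m}(v_k-\bar v^m_{k-1})\ge-2^{1-m}g_{2^m}\qquad(k\le K).
\end{equation}

Let $Q\lesssim1$ be the least power of two with $Q^{1/4}\ge8(n+1)^2$. A \emph{scale} is a power of two $h\in[1,L]$. Given a scale $h$, a state $x$ and an integer $k\le K-h$, start a clock at $k$ and a trajectory at $x$, and play $a_j=\pi_{t_j}(x_j)$. If $Qh\le L$, let $\nu$ be the first $j$ for which $J_j$ has level $\log_2(Qh)$. Otherwise let $\nu=\infty$. Define
\[
\cM(f)=\bE\sum_{j\le\nu}\gamma^jf_{t_j}(x_j,a_j),\qquad
\Sigma(h)=\sup_{x,\;k\le K-h}\ \frac1h\sum_{i=-h+1}^h\cM(V_{\cdot+i}).
\]
In both cases $\cM(1)\le2Qh\lesssim h$. The next two lemmas, proved in Appendix~\ref{app:avg}, say that small variance forces small drops, and that small drops force small variance.

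\begin{lemma}\label{lem:drop}
Let $S\ge H^2$ be a nondecreasing function on $[1,L]$ such that $S(h)/h^{3/2}$ is nonincreasing. If $\Sigma(h)\lesssim S(h)$ at every scale, then $g_\ell\lesssim\sqrt{S(\ell)/M}$ for all $1\le\ell\le L$.
\end{lemma}

\begin{lemma}\label{lem:energy}
Suppose that $g_\ell\lesssim\omega$ for some integer $\ell\ge1$, and let
\[
S_\ell(h)=H^2\bigg(1+\frac hM+\frac h{\ell\sqrt M}\Big(1+\sqrt{\frac hM}\Big)\bigg).
\]
Then $\Sigma(h)\lesssim S_\ell(h)$ at every scale. Moreover, $\mu(W_k)\lesssim S_\ell(L)$ for every occupancy measure $\mu$ and all $2T\le k\le K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Since $V_k\le9H^2$, we have $\Sigma(h)\lesssim hH^2$. Lemma~\ref{lem:drop} then gives $g_1\lesssim\omega$. Each $S_\ell$ satisfies the assumptions of Lemma~\ref{lem:drop}, so the two lemmas together show that
\begin{equation}\label{eq:boot}
g_\ell\lesssim\omega\quad\Longrightarrow\quad g_{\ell'}\lesssim\sqrt{S_\ell(\ell')/M}\quad\text{for all }\ell'\le L .
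\end{equation}
We use this implication three times, so the powers of $\iota$ stay bounded.

Let $\ell_1=\min\{L,\lceil\sqrt M\rceil\}$ and $\ell_2=\min\{L,M\}$. Both $S_1(\ell_1)$ and $S_{\ell_1}(\ell_2)$ are at most $CH^2$. Hence $g_{\ell_1}\lesssim\omega$, and then $g_{\ell_2}\lesssim\omega$. Because $M\ge\sqrt H$, we have $S_{\ell_2}(L)\le CH^2(1+H/M)$. By \eqref{eq:boot}, Lemma~\ref{lem:energy} and Lemma~\ref{lem:prop}(d),
\[
g_L+e_k\lesssim\frac H{\sqrt M}+\frac{H^{3/2}}M\qquad(2T\le k\le K).
\]
Finally, $w_k/L=\bar v_k^n$. So \eqref{eq:ema} gives $z_{k-1}-z_k\le2g_L/L$ for all $k\le K$, and therefore $\tilde z_{k-1}-z_k\le2\Lambda g_L/L$. For $2T\le k\le K$, Lemma~\ref{lem:prop}(b) now gives
\[
\nrm{v^*-v^{\pi_k}}\le6e_k+4\Lambda g_L\lesssim\frac H{\sqrt M}+\frac{H^{3/2}}M .
\]
For large $c$, the resulting bound is at most $\varepsilon$, and $K/2\ge2T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb} (The Lower Bound)}\label{sec:lb}

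The hard instance offers a profitable gamble and a worthless loop. While the gamble is preferred, its fresh noise makes $v_k$ differ between the two states of the loop. The estimate of the loop then accumulates noise, which can make the loop look better than the gamble.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We use rewards in $[-1,1]$, so $|q_k|$ and $|v_k|$ are at most $H$ by \eqref{eq:sand}, whose proof applies to every $\alpha\in[0,1]$ when $\beta=\infty$. Where only one action is described, its transition is deterministic and the second action is a copy of it. At such states $v_k=q_k$. For a real sequence $f$, let $(\cS f)_k=\gamma\bE f_{k-J}$. Let $\chi_k=1$ for $k\ge1$ and $\chi_k=0$ otherwise.

\emph{Few iterations.} Suppose that $K\le H/4$. Consider a state where one action earns $0$ forever. The other action earns $-1$ for $\lfloor H/4\rfloor$ steps and $+1$ afterwards, so its value is at least $H/2$. For $1\le k\le K$, its estimate $q_k$ involves only the first $k$ rewards and is negative. Hence $\pi_K$ loses at least $H/2$. From now on, let $K>H/4$, $p=\lfloor H/8\rfloor$ and $t=K-p$. Then $t\ge\max\{K/2,H/8\}$.

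\emph{The instance.} Let $\rho=2\varepsilon/H\le1/4$. There are two absorbing states with rewards $\rho\pm\frac12$, and two states $y,y'$ with reward $0$. From $y'$ the process moves to $y$. At $y$, the action \emph{exit} leads to each absorbing state with probability $1/2$. The action \emph{wait} leads to each of $y,y'$ with probability $1/2$. A stationary policy that waits at $y$ loses $\gamma\rho H>\varepsilon$.

Write $v_k$ for $v_k(y)$, and put $a=\sum_{j\ge1}\cS^j\chi$ and $\cK=(\cS+\cS^2)/2$. Then
\[
q_k(y,\text{exit})=a_k(\rho+\zeta_k/2),\qquad
q_k(y,\text{wait})=(\cK v)_k+\tfrac12\zeta_k'\big((\cS-\cS^2)v\big)_k,
\]
where the $\zeta_k,\zeta_k'$ are independent, and each is the mean of $M$ independent signs. Markov's inequality shows that $\mathbf P(J_1+\dots+J_j<k)\ge1/2$ when $k\ge H/8$ and $j\le H/(16\Lambda)$. Hence $a_k\ge H/(128\Lambda)$ for $k\ge t$, provided that $H_0$ is large.

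\emph{A surrogate.} Let $v^\circ_k=v_k$ for $k\le t$, and let $v_k^\circ=q_k(y,\text{exit})$ for $k>t$. Put $U=(\cS-\cS^2)v^\circ/2$, $\sigma_k=s_k(y,\text{exit})$, and
\[
Z=(\cK\sigma)_K-\sigma_K+\sum_{j=1}^K\alpha^{K-j}\zeta_j'U_j .
\]
Suppose that $\pi_k$ exits at $y$ for all $k\in[t,K]$. Then $v^\circ_k=v_k$ for $k\le K$. Since $w_k(y)\ge\sigma_k$ for every $k$, it follows that $Z\le s_K(y,\text{wait})-\sigma_K\le0$. Thus $Z>0$ implies that $\pi_k$ waits for some $k\in[t,K]$.

\emph{The mean of $Z$.} Each $\zeta_j'U_j$ has mean zero. Moreover,
\[
(I-\cK)a=(I+\cS/2)(I-\cS)a=(I+\cS/2)\cS\chi\le3/2 .
\]
Therefore $\E Z\ge-\frac32\rho A_K$.

\emph{The fluctuation of $Z$.} Neither $U$ nor $\sigma$ depends on $\zeta'_{t+1},\dots,\zeta'_K$. Apply Khintchine's inequality (Appendix~\ref{app:tools}) to the signs in these variables, and then Jensen's inequality to the Euclidean norm. This gives
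\[
\E|Z|\ge\Big(\frac1{2M}\sum_{j=t+2}^K\alpha^{2(K-j)}(\E|U_j|)^2\Big)^{1/2}.
\]
For $j\ge t+2$, the variable $U_j$ equals $\frac14\gamma\,\mathbf P(J=1)\,a_{j-1}\zeta_{j-1}$ plus a term independent of $\zeta_{j-1}$. Since $\mathbf P(J=1)\ge1/2$, Khintchine's inequality gives $\E|U_j|\ge H/(C\Lambda\sqrt M)$. By Cauchy--Schwarz and the monotonicity of $\alpha^i$,
\[
\Big(\sum_{i=0}^{p-2}\alpha^{2i}\Big)^{1/2}\ge\frac{A_{p-1}}{\sqrt{p-1}}\ge\frac{\sqrt{p-1}}KA_K .
\]
Hence $\E|Z|\ge H^{3/2}A_K/(C\Lambda KM)$, which is at least $3\rho A_K$ if $c_0$ is small.

\emph{Conclusion.} We obtain $\E Z_+=(\E|Z|+\E Z)/2\ge\frac34\rho A_K$. Since $|Z|\le3HA_K$, the event $Z>0$ has probability at least $\rho/(4H)\ge1/(2H^2)$. So there is a fixed $k\in[t,K]$ at which $\pi_k$ waits with probability at least $H^{-3}$. Take $\lceil H^3\rceil$ disjoint copies of the instance. They evolve independently, so $\pi_k$ waits in at least one copy with probability greater than $1/2$.

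For the plain version, let $i=K-k\le p$. Insert a deterministic path of $i$ zero-reward states before each absorbing state, and multiply the absorbing rewards by $\gamma^{-i}\le8/7$. The rewards stay in $[-1,1]$, and the value of exiting is unchanged. The iterates at $y$ have the same law as before, delayed by exactly $i$ iterations. The failure therefore occurs at iteration $K$. For large $H_0$, the number of states is at most $H^4$.
\end{proof}

\section{Conclusion}

MDVI is minimax optimal at much coarser accuracies than was known. With averaged targets, its last policy needs $H^3/\varepsilon^2+H^{5/2}/\varepsilon$ samples per pair, up to logarithms, so it is minimax optimal exactly up to $\varepsilon\approx\sqrt H$. The algorithm of \citet{kozuno} cannot pass this threshold either.

Some questions remain open. For the plain version, our last-policy guarantee stops at $\varepsilon=1$, and we do not know whether it extends to $\sqrt H$. The lower bound covers only the last greedy policy, so it says nothing about finite $\beta$ or other output rules. We have also not optimized the powers of $\iota$.

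\appendix

\section{Tools from Probability Theory}\label{app:tools}

\paragraph{Freedman's inequality \citep{freedman}.}
Let $Y$ be a sum of martingale differences bounded by $U$, with total conditional variance $V'$. For all $V,u>0$, the probability that $V'\le V$ and $|Y|\ge\sqrt{2Vu}+\frac23Uu$ is at most $2\exp(-u)$.

\paragraph{Change of measure (Donsker--Varadhan).}
For distributions $\mathbf P,\mathbf P^\circ$ on a finite set and any function $\Phi$, we have $\bE\Phi\le\KL(\mathbf P\|\mathbf P^\circ)+\log\bE^\circ\exp(\Phi)$.

\paragraph{Khintchine's inequality \citep{szarek}.}
For independent uniform signs $\sigma_i$ and real numbers $u,u_i$, we have $\E|u+\sum_iu_i\sigma_i|\ge(\frac12\sum_iu_i^2)^{1/2}$. The case $u\neq0$ follows from the case $u=0$ by symmetry and the triangle inequality.

\section{Proof of the Shared Lemmas}\label{app:common}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
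(i) Let $h_k(x)=\beta^{-1}\KL(\pi_k(\cdot|x)\|\text{uniform})\in[0,Lb]$, which is zero when $\beta=\infty$. For all $j$ and $k$ we have $w_j\ge\pi_ks_j-h_k$, with equality when $j=k$. Together with $w_k\ge\max_as_k(\cdot,a)-Lb$, this gives the claims on $G_k$. It also gives
\[
\pi_{k-1}q_k-(1-\alpha)h_{k-1}\le w_k-\alpha w_{k-1}\le\pi_kq_k-(1-\alpha)h_k,
\]
which implies \eqref{eq:sand}. If $k\ge1$ and $0\le\tilde v_{k-1}\le3H$, then $1\le q_k\le3H$. Since $b\le1$, induction gives $0\le v_k\le3H$. Hence $0\le w_k=\sum_{j\le k}\alpha^{k-j}v_j\le3HL$.

(ii) Sum $q_j=r+\gamma P\tilde v_{j-1}+\xi_j$ over $1\le j\le k$ with weights $\alpha^{k-j}$. To obtain \eqref{eq:z}, use $A_k/L=1-\alpha^k$ and $v^*-\gamma Pv^*=r+\Delta$.

(iii) The identity $\Var(u)=\gamma^2Pu^2-(u'-R)^2$ gives \eqref{eq:var}. For $u=u'=v^*$, we have $R\ge0$ and $\mu(R)=v^*(x)\le3H$. By \eqref{eq:occ}, $\mu(V^*)\le6H\mu(R)\le18H^2$.

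(iv) Let $\lambda=1/(4\Lambda H)$, so that $2^m\lambda\le1/2$ for $m\le n$. A delay of level $m$ has exponential moment
\[
\frac1{1-2^m(1-\exp(-\lambda))}\le1+2^{m+1}\lambda .
\]
The plain delay is a delay of level $0$. Thus $\gamma\bE\exp(\lambda J)\le\gamma(1+\frac1{2H})\le1-\frac1{2H}$. By Markov's inequality, the sum in (iv) is at most $2H\exp(-\lambda T)\le2H\exp(-12\iota)$. Also, $\alpha^T\le\exp(-50\iota)$. The claim follows from $\omega/H\ge(KM)^{-1/2}$ and $H\le K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
It suffices to treat $0\le t<k$. At a fixed state-action pair, reveal the samples one at a time. The sum is then a martingale with increments bounded by $3H/M$. Its total conditional variance is $M^{-1}\sum_j\alpha^{2(k-j)}V_j\le9KH^2/M$. Apply Freedman's inequality with $u=C\iota$ at the levels $V=2^i(H/M)^2$, for $0\le i\le\lceil\log_2(9KM)\rceil$. Then take a union bound over the levels, the pairs, $t$ and $k$.
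\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
(a) Start a clock at $k$, and let $\sigma$ be the first $j$ with $t_j\le k-T$. Consider a trajectory from $x$ in which the law of $a_j$ depends on $(x_j,t_j)$. Unrolling \eqref{eq:z} gives
\[
z_k(x)=\bE\Big[\sum_{j<\sigma}\gamma^j(G_{t_j}/L-\Delta+N_{t_j})(x_j,a_j)+\gamma^\sigma z_{t_\sigma}(x_\sigma)\Big].
\]
By Lemma~\ref{lem:basic}(iv), both $\bE\gamma^\sigma|z_{t_\sigma}(x_\sigma)|$ and $\bE\sum_{j\ge\sigma}\gamma^j\Delta(x_j,a_j)$ are at most $\omega/2$. With optimal actions, $G\ge0$ gives $z_k(x)\ge-e_k-\omega\ge-2e_k$. With $a_j\sim\pi_{t_j}(\cdot|x_j)$ and the corresponding $\mu$, the bound $\pi_tG_t\le Lb$ gives
\[
z_k(x)\le\mu(B_k)-\mu(\Delta)+\omega\le2e_k-\tfrac12\mu(\Delta).
\]
Hence $\nrm{z_k}\le2e_k$ and $\mu(\Delta)\le8e_k$. In the plain version, this $\mu$ belongs to $\pi_k'$.

(b) Let $\rho=\nrm{(\tilde z_{k-1}-z_k)_+}$. By \eqref{eq:z}, $z_k\le\pi_k(\gamma Pz_k-\Delta+B_k)+\rho$. If $\mu$ is the occupancy measure of $\pi_k$ from $x$, then $-2e_k\le z_k(x)\le e_k-\frac12\mu(\Delta)+H\rho$.

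(c) Let $y_j=z_j-7H\gamma^{j-K+T}$ and $u=\max_{K-T<j\le K}y_j$. At $x$, the maximum is attained at $j(x)$. Since $y_{K-T}\le-4H\le y_K$, we also have $y_{K-T}\le u$. Now $y_j-\gamma Py_{j-1}=z_j-\gamma Pz_{j-1}$, so \eqref{eq:z} gives $u\le\hat\pi(\gamma Pu-\Delta+B_K)$. If $\mu$ is the occupancy measure of $\hat\pi$ from $x$, then $-3e_K\le y_K(x)\le u(x)\le e_K-\frac12\mu(\Delta)$.

(d) For $k-T\le j\le k$, write $E_j=\alpha^{j-k+2T}E_{k-2T}+\sum_{l=k-2T+1}^j\alpha^{j-l}\xi_l$. Lemma~\ref{lem:basic}(iv) controls the first term and $\alpha^jr$, and Lemma~\ref{lem:conc} controls the sum. Since $H/(LM)=(\omega/H)^2\le\omega/H$, we get $B_k\lesssim\omega/H+\sqrt{W_k/(LM)}$. Apply Cauchy--Schwarz with $\mu(1)=H$.
\end{proof}

\section{Proof of Lemmas for Theorem~\ref{thm:ns}}\label{app:ns}

\begin{proof}[Proof of Lemma~\ref{lem:any}]
Suppose that $e_j\le\bar e$ for all $j\in[t',K]$, where $t'\ge t+T$. Fix $k\in[t'+2T+1,K]$ and an occupancy measure $\mu$ from a state $x$. Let $Y_j=z_j-\gamma Pz_{j-1}$. By \eqref{eq:z}, $Y_j\ge-\Delta-B_j$. With \eqref{eq:occ}, this gives
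\[
\mu(|Y_j|)\le\mu(Y_j)+2\mu(\Delta+B_j)\le\mu(z_j-z_{j-1})+z_{j-1}(x)+2\bar e+3\mu(\Delta).
\]
The first term on the right telescopes in $j$, and $\nrm{z_j}\le2\bar e$ by Lemma~\ref{lem:prop}. Hence
\[
\sum_{j=k-2T}^k\mu(|Y_j|)\lesssim L\big(\bar e+\mu(\Delta)\big).
\]
Apply \eqref{eq:var} with $u=d_{j-1}$ and $u'=d_j$, so that $R=L(Y_j-\alpha Y_{j-1})$. Since $\mu(\gamma Pd_{j-1}^2)\le\mu(d_{j-1}^2)$, a second telescoping gives
\[
\sum_{j=k-2T+1}^k\mu(\Var(d_{j-1}))\le\mu(d_{k-2T}^2)+4DL\sum_{j=k-2T}^k\mu(|Y_j|).
\]
Here $\mu(d_{k-2T}^2)\le4HDL\bar e$, because $\nrm{d_{k-2T}}\le\min\{D,4L\bar e\}$. Using $V_j\le2V^*+2\Var(d_{j-1})$, we find $\mu(W_k)\lesssim H^2+DL(\bar e+\mu(\Delta))$. By Lemma~\ref{lem:prop}(d) and the AM--GM inequality,
\[
\mu(B_k)\le\iota^C\Big(\omega+\sqrt{HD(\bar e+\mu(\Delta))/M}\Big)\le\frac{\bar e+\mu(\Delta)}2+\iota^C\Big(\omega+\frac{HD}M\Big).
\]
Thus $e_k\le\bar e/2+\iota^C(\omega+HD/M)$ for all $k\in[t'+2T+1,K]$. Start from $\bar e=CH^2$ and repeat this step $C\iota$ times.
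\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:played}]
For $t\ge1$, \eqref{eq:sand} gives
\[
\pi_{t-1}(\gamma Pd_{t-1}-\Delta+\xi_t)-b\le d_t\le\pi_t(\gamma Pd_{t-1}+\xi_t).
\]
Unroll the upper bound from $t=k$ and the lower bound from $t=k+1$, each for $p$ steps. Both follow the trajectory of $\pi_k'$, and both remainders are at most $3H\gamma^T\le\omega$. The first two claims follow, since $\mu(\Delta)\le8e_k$ along this trajectory and $Hb+\omega\le e_k$.

Write $\cE=\cE^i_{k,x}$. For $i=0$, apply \eqref{eq:var} with $(u,u')=(v_{t-1},v_t)$. For $i=1$, apply it with $(u,u')=(3H-v_{t-1},3H-v_t)$. In both cases $\Var(u)=V_t$ and $0\le u'\le3H$, and \eqref{eq:sand} gives $\pi_{t-i}R\le3+\pi_{t-i}|\xi_t|$. The squares telescope along the trajectory, so
\[
\cE(V)\le9H^2+6H\big(3H+\cE(|\xi|)\big).
\]
Lemma~\ref{lem:conc} and Cauchy--Schwarz give $\cE(|\xi|)\lesssim\sqrt{H\cE(V)/M}+H^2/M$. If $M\ge H$, then $\cE(V)\lesssim H^2+H\sqrt{\cE(V)}$. Hence $\cE(V)\lesssim H^2$, and the bound on $\cE(|\xi|)$ follows.
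\end{proof}

\section{Proof of the Lemma for Theorem~\ref{thm:last}}\label{app:last}

\begin{proof}[Proof of Lemma~\ref{lem:pac}]
Let $\ell=\lceil\sqrt H\rceil\le H$, so that $\gamma^\ell\ge1/4$. Fix $D\in\mathcal G$, $i\in\{0,1\}$ and $0\le t\le K-\ell-i$. Define the deterministic function
\[
F=\iota^C\Big(\sqrt{\ell/M}\,\big(\sqrt{V^*}+D\big)+H/M\Big).
\]
By Lemma~\ref{lem:conc}, we can fix its constant so that, whenever $D$ holds from $t$,
\begin{equation}\label{eq:F}
|E_l-\alpha^{l-t}E_t|\le F\qquad(t<l\le t+\ell).
\end{equation}

\emph{A reference run.} Put $w_t^\circ=w_t$. For $t<l\le t+\ell$, let
\[
s_l^\circ=A_lr+\gamma Pw^\circ_{l-1}+\alpha^{l-t}E_t-F,
\]
and obtain $w_l^\circ$ and $\pi_l^\circ$ from $s_l^\circ$ as in Algorithm~\ref{alg}. These objects depend only on the first $t$ iterations. Let $\mathbf P$ be the law of the $\ell$-step trajectory from a state $x'$ that plays $\pi_{t+\ell},\dots,\pi_{t+1}$. Define $\mathbf P^\circ$ in the same way from the policies $\pi_l^\circ$.

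Suppose that \eqref{eq:F} holds, and let $y_l=w_l-w_l^\circ$. Then $\gamma Py_{l-1}\le s_l-s_l^\circ\le\gamma Py_{l-1}+2F$. Since $y_t=0$, induction gives $y_l\ge0$. Moreover,
\[
0\le\KL(\pi_l\|\pi_l^\circ)=\beta\big(\pi_l(s_l-s_l^\circ)-y_l\big)\le\beta\big(\pi_l(2F+\gamma Py_{l-1})-y_l\big).
\]
Sum these inequalities along the trajectory with weights $\gamma^j\ge1/4$. The terms in $y$ telescope to $-y_{t+\ell}(x')\le0$. The chain rule for the KL divergence then gives
\begin{equation}\label{eq:kl}
\KL(\mathbf P\|\mathbf P^\circ)\le8\beta\,\bE\sum_{j<\ell}\gamma^jF(x_j,a_j).
\end{equation}

\emph{An exponential moment.} Let $\lambda=\sqrt{DM}/(10H)$. Since $D\le6H\le6M$, we have $\lambda\le M/(3H)$. For a path $(x_j,a_j)_{j<\ell}$ and a sign, define
\[
\Phi=\sum_{j<\ell}\gamma^j\Big(\pm\lambda\xi_{t+\ell+i-j}-\frac{\lambda^2}MV_{t+\ell+i-j}\Big)(x_j,a_j).
\]
Given the earlier iterations, $\xi_l(x,a)$ is the mean of $M$ independent centered variables that are bounded by $3H$ and have variance $V_l(x,a)$. We have $\exp(u)\le1+u+u^2$ for $|u|\le1$. So for $|\lambda'|\le\lambda$, the conditional mean of $\exp(\lambda'\xi_l-\lambda'^2V_l/M)$ is at most one. The iteration indices in $\Phi$ are distinct and exceed $t$. For each fixed path, $\exp(\Phi)$ therefore has mean at most one given the first $t$ iterations.

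Those iterations determine $\mathbf P^\circ$, so $\E\,\bE^\circ\exp(\Phi)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\log\bE^\circ\exp(\Phi)\le C\iota$ for all $D,i,t,x'$ and both signs. On this event, the change of measure inequality and \eqref{eq:kl} give
\begin{equation}\label{eq:block}
\bE\Phi\le8\beta\,\bE\sum_{j<\ell}\gamma^jF(x_j,a_j)+C\iota
\end{equation}
whenever $D$ holds from $t$.

\emph{Summing over blocks.} Cut the first $p$ steps of the trajectory of $\pi_k'$ into blocks of length $\ell$. Each block has the form above, with $t\ge k-2T$. Sum \eqref{eq:block} over the blocks with weights $1,\gamma^\ell,\gamma^{2\ell},\dots$, whose total is at most $2H/\ell$. With $\mu$ the occupancy measure of $\pi_k'$ from $x$, we get
\[
\lambda|\cE^i_{k,x}(\xi)|\le\frac{\lambda^2}M\cE^i_{k,x}(V)+8\beta\mu(F)+C\iota\frac H\ell .
\]
The first term is $\lesssim D$ by Lemma~\ref{lem:played}. The third is $\lesssim D$ because $D\ge\sqrt H$. For the second, Lemma~\ref{lem:basic}(iii) gives $\mu(\sqrt{V^*})\le CH^{3/2}\le CHD$, so
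\[
\beta\mu(F)\lesssim\frac{\sqrt\ell}{H^{5/4}}HD+\frac{H^{3/4}}{\sqrt M}\lesssim D .
\]
Dividing by $\lambda$ proves the lemma.
\end{proof}

\section{Proof of Lemmas for Theorem~\ref{thm:avg}}\label{app:avg}

Let $r_k=r$ for $k\ge1$ and $r_k=0$ for $k\le0$. Then $q_k=r_k+\gamma P\tilde v_{k-1}+\xi_k$ for every integer $k\le K$. For a bounded sequence $u$ of state functions, put $(\cD u)_k=u_k-\gamma P\tilde u_{k-1}$. The event $j\le\nu$ is determined before $J_j$ is drawn, so telescoping gives
\begin{equation}\label{eq:tel}
\cM(\cD u)=u_k(x)-\bE\big[\gamma^{\nu+1}u_{t_{\nu+1}}(x_{\nu+1})\big],
\end{equation}
where the last term is zero if $\nu=\infty$. The operator $\cD$ commutes with shifts of the index.

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
For a scale $h$ and a sequence $f$, define
\[
\win f^h_t=\frac1{A_h}\sum_{i=0}^{h-1}\alpha^if_{t-i},\qquad(\nabla_hf)_t=\win f^h_{t+h}-\win f^h_t .
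\]
Let $\rho_h\ge0$ be the least number such that $(\nabla_hv)_t\ge-\rho_h$ for all $t\le K-h$. Let $\phi=\sqrt{S/M}$.

\emph{From windows to single iterates.} The average $\win v_k^{2h}$ is a convex combination of its later half $\win v_k^h$ and its earlier half $\win v^h_{k-h}$. So the later half is at least $\win v_k^{2h}-\rho_h$, and the earlier half is at most $\win v_k^{2h}+\rho_h$. Halving a window of length $h$ repeatedly towards each of its ends gives $v_{k-h+1}-v_k\le2\sum_{h'<h}\rho_{h'}$, where $h'$ runs over scales. Also, $v_{k-h}-v_{k-h+1}\le\rho_1$. Every lag up to $L$ is a sum of at most $n+1$ powers of two, so
\begin{equation}\label{eq:chain}
g_\ell\le2(n+1)^2\max_{h\le\ell}\rho_h\qquad(\ell\le L).
\end{equation}

\emph{From one scale to a larger one.} We have
\[
A_h(\nabla_hv)_t=w_{t+h}-(1+\alpha^h)w_t+\alpha^hw_{t-h},
\]
and the same identity links $q$ and $s$. The only negative coefficient is that of $w_t=\pi_ts_t$, while $w_{t\pm h}\ge\pi_ts_{t\pm h}$. Hence $(\nabla_hv)_t\ge\pi_t(\nabla_hq)_t$. Since $r_k$ is nondecreasing in $k$, this implies $\pi_t(\cD\nabla_hv)_t\ge\pi_t(\nabla_h\xi)_t$. By \eqref{eq:tel},
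\[
(\nabla_hv)_k(x)\ge\cM(\nabla_h\xi)+\bE\big[\gamma^{\nu+1}(\nabla_hv)_{t_{\nu+1}}(x_{\nu+1})\big].
\]
For the first term, use $A_h\ge h/4$, Lemma~\ref{lem:conc}, Cauchy--Schwarz and $\cM(1)\lesssim h$:
\[
\cM(|\nabla_h\xi|)\lesssim\frac1h\sqrt{\frac{\cM(1)\,h\Sigma(h)}M}+\frac{H\cM(1)}{hM}\lesssim\phi(h).
\]
The second term vanishes if $Qh>L$. Otherwise let $2^m=Qh$. Given $\nu$, $t_\nu$ and $x_{\nu+1}$, the delay $J_\nu$ is geometric with mean $2^m$. Averaging over it turns $(\nabla_hv)_{t_{\nu+1}}$ into $(\nabla_h\bar v^m)_{t_\nu-1}$. This is an average of increments of $\bar v^m$ over $h$ iterations, so it is at least $-2g_{Qh}/Q$ by \eqref{eq:ema}. We conclude that
\[
\rho_h\le\iota^C\phi(h)+2g_{Qh}/Q,
\]
where the last term is absent if $Qh>L$.

Let $\Gamma=\max_h\rho_h/\phi(h)$. By \eqref{eq:chain} and the assumptions on $S$,
\[
2g_{Qh}/Q\le4(n+1)^2Q^{-1/4}\,\Gamma\phi(h)\le\tfrac12\Gamma\phi(h).
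\]
Thus $\Gamma\le\iota^C+\Gamma/2$, so $\Gamma\lesssim1$. The lemma now follows from \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
\emph{A pointwise inequality.} Fix a state-action pair and a window $(t,t+p]$ of any length $p\ge1$, with $t+p\le K$. Put $\bar G_j=G_j+p+\sqrt p\,\omega$. We claim that
\begin{equation}\label{eq:point}
\sum_{j=t+1}^{t+p}\big(V_j+(\cD v^2)_j\big)\lesssim p\omega^2+H\bar G_{t+p}+\Big(1+\frac\omega\ell\Big)\sum_{j=t+1}^{t+p}\bar G_j .
\end{equation}
Let $R=\cD v$. Since $G_j-\alpha G_{j-1}=v_j-q_j$,
\begin{equation}\label{eq:R}
R_j=G_j-\alpha G_{j-1}+r_j+\xi_j .
\end{equation}
By \eqref{eq:var} and Jensen's inequality, $V_j+(\cD v^2)_j\le2v_jR_j-R_j^2$.

We replace $v$ by the slowly decreasing envelope $f_j=\sup_{i\le j}\big(v_i-(j-i)g_\ell/\ell\big)$. It satisfies $0\le f_j\le3H$, $v_j\le f_j\le v_j+g_\ell$ and $f_j-f_{j+1}\le g_\ell/\ell$. In particular,
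\[
2v_jR_j-R_j^2\le2f_jR_j+g_\ell^2\qquad\text{and}\qquad f_j-\alpha f_{j+1}\le g_\ell/\ell+3 .
\]
By Lemma~\ref{lem:conc} and $V_l\le9H^2$, some number $\Xi\lesssim\sqrt p\,\omega$ bounds $|\sum_{l=t+1}^j\alpha^{j-l}\xi_l|$ for all $t\le j\le t+p$. For these $j$, define
\[
Y_j=G_j+\Xi+\sum_{l=t+1}^j\alpha^{j-l}(r_l+\xi_l).
\]
Then $0\le Y_j\lesssim\bar G_j$, and $R_j\le Y_j-\alpha Y_{j-1}$ by \eqref{eq:R}. Summation by parts gives
\[
\sum_{j=t+1}^{t+p}f_jR_j\le f_{t+p}Y_{t+p}+\sum_{j=t+1}^{t+p-1}(f_j-\alpha f_{j+1})Y_j .
\]
Since $g_\ell\lesssim\omega$, this proves \eqref{eq:point}.

\emph{The bound on $\Sigma(h)$.} Let $|i|\le h$. By \eqref{eq:tel}, $|\cM(R_{\cdot+i})|\le3H$ and $|\cM((\cD v^2)_{\cdot+i})|\le9H^2$. The trajectory plays greedy actions, so $\cM(G)=0$. For $-h\le i<i'\le h$, \eqref{eq:R} gives
\[
G_{t+i'}-\alpha^{i'-i}G_{t+i}=\sum_{l=i+1}^{i'}\alpha^{i'-l}(R_{t+l}-r_{t+l}-\xi_{t+l}).
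\]
Take $i=0$ or $i'=0$, and apply $\cM$. We have $\alpha^h\ge1/4$, $\cM(1)\lesssim h$ and $h\le2H$, and the noise sum is $\lesssim\sqrt h\,\omega$ in absolute value. With $p=2h$, it follows that
\[
\cM(\bar G_{\cdot+i})\lesssim h\big(H+\sqrt h\,\omega\big)\qquad(|i|\le h).
\]
Now use \eqref{eq:point} at $(x_j,a_j)$ with the window $(t_j-h,t_j+h]$, apply $\cM$, and divide by $h$. Since $\omega\le H/\sqrt M$,
\begin{equation}\label{eq:final}
\Sigma(h)\lesssim H^2+h\omega^2+\Big(H+\frac{h\omega}\ell\Big)\big(H+\sqrt h\,\omega\big)\lesssim S_\ell(h).
\end{equation}

\emph{The bound on $\mu(W_k)$.} Take the window $(k-2T,k]$, so that $p=2T\lesssim L$. By \eqref{eq:occ},
\[
\mu((\cD u)_j)=\mu(u_j-\tilde u_{j-1})+\tilde u_{j-1}(x).
\]
First let $u=v^2\in[0,9H^2]$. Shifting the window by $J$ changes the sum of $u_j$ by at most $9H^2J$. Hence $-\sum_j\mu((\cD v^2)_j)\le9\Lambda H^3\lesssim LH^2$.

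Next let $u=w$. We have $0\le w_j\le3HL$ and $|w_j-w_{j-1}|=|v_j-w_{j-1}/L|\le3H$. Hence $\mu((\cD w)_j)\lesssim LH$. Lemma~\ref{lem:basic}(ii) gives $G_j\le(\cD w)_j+|E_j|$, and Lemma~\ref{lem:conc} gives $|E_j|\lesssim\sqrt L\,\omega$. Therefore $\mu(\bar G_j)\lesssim L(H+\sqrt L\,\omega)$.

Applying $\mu$ to \eqref{eq:point} and dividing by $L$ bounds $\mu(W_k)$ by the expression in \eqref{eq:final} with $h=L$.
\end{proof}

\end{document}
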